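\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hi}{\mathcal{H}}
\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\id}{Id}

\title{An elementary convergence proof for a dynamical system governed by a nonexpansive operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We give a short, self-contained proof of the theorem of Bo\c{t} and Csetnek that the
trajectories of $\dot x(t)=\lambda(t)(T(x(t))-x(t))$ converge weakly to a fixed point of the nonexpansive operator
$T$. The proof works directly under the condition $\int_0^{+\infty}\lambda(t)dt=+\infty$, which covers both of their
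hypotheses. The fixed point residual is estimated without being differentiated, and weak convergence is read off
from the minimization of a linearly perturbed asymptotic radius. The Opial Lemma, the demiclosedness principle, weak
compactness and time rescaling are not needed. A short supplement recovers the convergence rates of the residual.

\section{Introduction and preliminaries}\label{sec-intr}

The asymptotic theory of evolution equations with monotone operators goes back to Br\'ezis \cite{brezis} and Bruck
\cite{bruck}. Since the latter work, the usual way to prove weak convergence of an orbit has been the method of Opial
\cite{opial}: one extracts weak cluster points by compactness, shows that each of them is an equilibrium, and then
shows that any two of them agree.

This note concerns the dynamical system
\begin{equation}\label{syst}
\left\{\begin{array}{l}
\dot x(t)=\lambda(t)\big(T(x(t))-x(t)\big)\\
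x(0)=x_0,
\end{array}\right.
\end{equation}
where $T$ is a nonexpansive operator on a real Hilbert space and $\lambda$ takes values in $[0,1]$. It is the
continuous counterpart of the Krasnosel'ski\u{\i}--Mann iteration. For suitable step sizes it contains the
gradient-projection dynamics of Antipin \cite{antipin} and Bolte \cite{bolte} and the forward-backward dynamics of
Abbas and Attouch \cite{abbas-att}.

Bo\c{t} and Csetnek proved in \cite[Theorem 6]{bot-cs} that, if $T$ has a fixed point and
\begin{equation}\label{two-cond}
\int_0^{+\infty}\lambda(t)(1-\lambda(t))dt=+\infty\quad\mbox{or}\quad\inf_{t\geq 0}\lambda(t)>0,
\end{equation}
then the residual $T(x(t))-x(t)$ tends to zero and $x(t)$ converges weakly to a fixed point. In
\cite[Section 4]{bot-cs}, following a suggestion of Attouch, they weakened \eqref{two-cond} to
\begin{equation}\label{cond}
\int_0^{+\infty}\lambda(t)dt=+\infty
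\end{equation}
by rescaling time and invoking a convergence theorem for autonomous cocoercive systems. The direct proof reappears
in the survey \cite[Theorem 5]{csetnek}. Quantitative refinements and extensions that build on the theorem are given
in \cite{cet, freund-pischke, perez-vilches}.

Our aim is a simpler proof, valid under \eqref{cond}. We keep the standard Lyapunov inequality and replace the rest
of the argument. The main device is the family of functions
$$z\mapsto\limsup_{t\to+\infty}\big(\|x(t)-z\|^2+2\langle x(t),v\rangle\big),$$
indexed by a vector $v$. For $v=0$ the minimizer $p$ is the asymptotic center of Edelstein \cite{edelstein}.
Comparing $p$ with the minimizer for a general $v$ bounds $\limsup_{t\to+\infty}\langle x(t)-p,v\rangle$ directly,
so weak cluster points never enter.

Section \ref{sec-sol} fixes the notion of solution. Section \ref{sec-conv} contains the proof, followed by the
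convergence rates. In Section \ref{sec-comp} we compare the proof with the earlier ones and record where its
ingredients come from.

Throughout, $\Hi$ is a real Hilbert space, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. An
operator $T:\Hi\to\Hi$ is \emph{nonexpansive} if $\|Ta-Tb\|\leq\|a-b\|$ for all $a,b\in\Hi$, and $\fix T$ is the set
of its fixed points.

\section{The dynamical system: strong global solutions}\label{sec-sol}

Fix a nonexpansive operator $T:\Hi\to\Hi$, a Lebesgue measurable $\lambda:[0,+\infty)\to[0,1]$ and a point
$x_0\in\Hi$. We use the solution concept of \cite{bot-cs}.

\begin{definition}
A \emph{strong global solution} of \eqref{syst} is a map $x:[0,+\infty)\to\Hi$ which is absolutely continuous on
bounded intervals, starts at $x_0$ and satisfies the differential equation almost everywhere. Equivalently, $x$ is
continuous and
\begin{equation}\label{integral}
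x(t)=x_0+\int_0^t\lambda(s)\big(T(x(s))-x(s)\big)ds\quad\forall t\geq 0.
\end{equation}
\end{definition}

There is exactly one such solution, by Picard's argument: the right-hand side of \eqref{integral} defines a
$\frac12$-contraction of $C([0,\frac14];\Hi)$, and one repeats this on consecutive intervals of length $\frac14$.
Limits of $\dot x(t)$ are taken along the points where $x$ is differentiable. We denote the norm of the residual,
a continuous function of $t$, by
$$r(t)=\|T(x(t))-x(t)\|.$$

\section{Convergence of the trajectories}\label{sec-conv}

The only preparation needed is the familiar argument behind the projection theorem.

\begin{lemma}\label{min}
A continuous function $f:\Hi\to\R$ which is bounded below and satisfies
\begin{equation}\label{midpoint}
f\Big(\frac{a+b}{2}\Big)+\frac14\|a-b\|^2\leq\frac{f(a)+f(b)}{2}\quad\forall a,b\in\Hi
\end{equation}
has exactly one minimizer.
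\end{lemma}

\begin{proof}
With $m=\inf f$, \eqref{midpoint} gives $\|a-b\|^2\leq 2(f(a)-m)+2(f(b)-m)$. Hence a minimizing sequence is Cauchy,
its limit is a minimizer, and any two minimizers coincide.
\end{proof}

Each condition in \eqref{two-cond} implies \eqref{cond}. The next statement therefore contains
\cite[Theorem 6]{bot-cs}, as well as its extension in \cite[Section 4]{bot-cs}.

\begin{theorem}[Bo\c{t} and Csetnek]\label{main}
Assume that $T:\Hi\to\Hi$ is nonexpansive with $\fix T\neq\emptyset$, and that $\lambda:[0,+\infty)\to[0,1]$ is
Lebesgue measurable and satisfies \eqref{cond}. For every $x_0\in\Hi$, the strong global solution $x$ of
\eqref{syst} has these properties:
\begin{enumerate}
\item[(i)] $x$ is bounded and $\int_0^{+\infty}\|\dot x(t)\|^2dt<+\infty$;
\item[(ii)] $T(x(t))-x(t)\to 0$ as $t\to+\infty$;
\item[(iii)] $\dot x(t)\to 0$ as $t\to+\infty$;
\item[(iv)] there is $p\in\fix T$ such that $x(t)$ converges weakly to $p$ as $t\to+\infty$.
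\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $y\in\fix T$ we have $\|T(x(t))-y\|\leq\|x(t)-y\|$, so almost everywhere
\begin{align*}
\frac{d}{dt}\|x(t)-y\|^2&=2\lambda(t)\langle T(x(t))-x(t),x(t)-y\rangle\\
&=\lambda(t)\big(\|T(x(t))-y\|^2-\|x(t)-y\|^2-r(t)^2\big)\leq-\lambda(t)r(t)^2.
\end{align*}
Thus $\|x(t)-y\|$ is nonincreasing, $x$ is bounded, and
\begin{equation}\label{energy}
\int_0^{+\infty}\|\dot x\|^2\leq\int_0^{+\infty}\lambda r^2\leq\|x_0-y\|^2.
\end{equation}

(ii) Given $t\geq0$, use \eqref{cond} to choose $t'>t$ with $\int_t^{t'}\lambda=1$. Since $T-\id$ is
$2$-Lipschitz, \eqref{integral} gives
$$r(t)\leq r(s)+2\|x(s)-x(t)\|\leq r(s)+2\int_t^{t'}\lambda r\quad\forall s\in[t,t'].$$
Multiply by $\lambda(s)$, integrate over $[t,t']$ and apply the Cauchy--Schwarz inequality:
\begin{equation}\label{window}
r(t)\leq3\int_t^{t'}\lambda r\leq3\Big(\int_t^{+\infty}\lambda r^2\Big)^{1/2}.
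\end{equation}
By \eqref{energy}, the right-hand side tends to $0$.

(iii) By \eqref{integral} and the continuity of $r$, we have $\|\dot x(t)\|\leq r(t)$ wherever $\dot x(t)$ exists.

(iv) For $v\in\Hi$ define $f_v:\Hi\to\R$ by
$$f_v(z)=\limsup_{t\to+\infty}\big(\|x(t)-z\|^2+2\langle x(t),v\rangle\big).$$
As $x$ is bounded, $f_v$ is finite, bounded below and Lipschitz on bounded sets. It satisfies \eqref{midpoint} by
the parallelogram law and the subadditivity of the upper limit. So $f_v$ has a unique minimizer $p_v$. From
$\|x(t)-Tz\|\leq r(t)+\|x(t)-z\|$ and (ii) we get $f_v(Tz)\leq f_v(z)$ for every $z$. By uniqueness,
$p_v\in\fix T$, and hence $\|x(t)-p_v\|$ converges, by the proof of (i).

Put $p=p_0$. Then
\begin{equation}\label{chain}
f_0(p_v)+2\limsup_{t\to+\infty}\langle x(t),v\rangle
=f_v(p_v)\leq f_v(p+v)=f_0(p)+2\langle p,v\rangle+\|v\|^2.
\end{equation}
The first equality holds because $\|x(t)-p_v\|$ converges, and the second follows by expanding
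$\|(x(t)-p)-v\|^2$. Since $f_0(p)\leq f_0(p_v)$, we conclude that
$$\limsup_{t\to+\infty}\langle x(t)-p,v\rangle\leq\tfrac12\|v\|^2\quad\forall v\in\Hi.$$
Replace $v$ by $\pm\varepsilon v$, divide by $\varepsilon>0$ and let $\varepsilon\to0$. This gives
$\langle x(t)-p,v\rangle\to0$ for every $v\in\Hi$.
\end{proof}

\begin{remark}
Condition \eqref{cond} cannot be weakened. For $T=0$ and $x_0\neq0$ the solution is
$x(t)=\exp(-\int_0^t\lambda)\,x_0$, and it tends to the only fixed point exactly when \eqref{cond} holds.
\end{remark}

\begin{remark}
Let $R=(1-\alpha)\id+\alpha T$ with $\alpha\in(0,1)$, and let $\lambda$ take values in $[0,1/\alpha]$. Then
$\lambda(R-\id)=\alpha\lambda(T-\id)$ and $\fix R=\fix T$. As in \cite[Corollary 9]{bot-cs}, Theorem \ref{main}
therefore carries over to averaged operators.
\end{remark}

The proof of Theorem \ref{main} makes no use of the monotonicity of $r$. That property, established in
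\cite{bot-cs}, matters for the convergence rates, which we include for completeness. We obtain it from the triangle
inequality, as is customary for the discrete iteration (see the proof of \cite[Theorem 5.14]{bauschke-book}).

\begin{theorem}\label{rate}
In the setting of Theorem \ref{main}, put $\Lambda(t)=\int_0^t\lambda$. Then
$$\Lambda(t)r(t)^2\leq d(x_0,\fix T)^2\quad\forall t\geq0\qquad\mbox{and}\qquad
\lim_{t\to+\infty}\Lambda(t)r(t)^2=0.$$
\end{theorem}

\begin{proof}
Since $|r(t)-r(s)|\leq2\|x(t)-x(s)\|$, the function $r$ is locally absolutely continuous. At any $t$ where the
differential equation holds, we have, as $h\downarrow0$,
\begin{align*}
r(t+h)&\leq\|x(t+h)-T(x(t))\|+\|x(t+h)-x(t)\|\\
&=(1-h\lambda(t))r(t)+h\lambda(t)r(t)+o(h)=r(t)+o(h).
\end{align*}
So $\dot r\leq0$ almost everywhere and $r$ is nonincreasing. Consequently
$$(\Lambda(t)-\Lambda(s))\,r(t)^2\leq\int_s^{+\infty}\lambda r^2\quad\mbox{for }0\leq s\leq t.$$
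Taking $s=0$ and using \eqref{energy} for all $y\in\fix T$ proves the first claim. For fixed $s$ we have
$\Lambda(s)r(t)^2\to0$, whence $\limsup_{t\to+\infty}\Lambda(t)r(t)^2\leq\int_s^{+\infty}\lambda r^2$. Letting
$s\to+\infty$ proves the second.
\end{proof}

\begin{remark}
If $\tau=\inf_{t\geq0}\lambda(t)(1-\lambda(t))>0$, then $\Lambda(t)\geq\tau t$. Theorem \ref{rate} then yields the
bound $\|\dot x(t)\|\leq r(t)\leq d(x_0,\fix T)/\sqrt{\tau t}$ and the order $o(1/\sqrt t)$ of
\cite[Theorems 10 and 11]{bot-cs}. For this order $\inf_{t\geq0}\lambda(t)>0$ already suffices. For
$\lambda\equiv1$, the first claim of Theorem \ref{rate} is stated in \cite[Proposition 3]{perez-vilches}.
\end{remark}

\section{A comparison with the approaches relying on the Opial Lemma}\label{sec-comp}

We know of two earlier routes to the theorem. One is the direct proof in \cite{bot-cs, csetnek}. The other is time
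rescaling combined with a result for the autonomous system, such as \cite[Theorem 1.8]{abbas-att} with $\Phi=0$. The
proof above simplifies them at three places.

(a) \emph{The hypothesis on $\lambda$.} The direct proof treats the two conditions in \eqref{two-cond} separately,
and the second route reaches \eqref{cond} through a change of time. Here there is one case and no auxiliary system.

(b) \emph{The residual.} Both routes differentiate the vector-valued map $t\mapsto T(x(t))$, which relies on the
almost everywhere differentiability of Lipschitz images of absolutely continuous curves in $\Hi$. Both also call on a
decay lemma for integrable functions (\cite[Lemma 3]{bot-cs}, \cite[Lemma 1.11]{abbas-att}), the direct proof in its
second case. Here the estimate \eqref{window} takes the place of both tools.

(c) \emph{Weak convergence.} Both routes use three further results: weak sequential compactness of bounded sets,
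demiclosedness, and the Opial Lemma. Here they are replaced by Lemma \ref{min} and the line \eqref{chain}, and none
of them is reproved along the way. Demiclosedness and the Opial Lemma have short proofs once weak compactness is
granted, so the saving in this step lies less in length than in prerequisites and in the number of separate
arguments. Lemma \ref{min} corresponds only to the first link of the usual chain leading from the projection theorem,
through the Riesz theorem, to weak compactness.

\begin{remark}
Several ingredients are borrowed. The inequality in the proof of (i) is the standard Lyapunov estimate for the
cocoercive operator $\id-T$; see \cite{abbas-att} and \cite[Lemma 3.2]{cet}. Bounding a function by its local average
and its oscillation, as in \eqref{window}, is the idea of the direct proofs of Barb\u{a}lat's lemma; see
\cite{farkas-wegner}. That a unique asymptotic center is a fixed point is Edelstein's argument \cite{edelstein}.

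The closest relative of our proof of (iv) is the method of $\Delta$-convergence \cite{lim, dhomp-pan}, in which one
shows that all subsequences have the same asymptotic center; see also \cite[Section 3]{arak-bauschke}. In a Hilbert
space one must then still identify $\Delta$-convergence with weak convergence. The term $2\langle x(t),v\rangle$ in
$f_v$ removes both the passage to subsequences and this identification. This perturbation and the comparison
\eqref{chain} are the part of the argument for which we know no earlier source.
\end{remark}

\end{document}
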